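# From Few Shots to Few Channels: Sharp Laws of Feature Redundancy under Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot classifiers often lose nothing when most channels of a pre-trained representation are discarded. We determine the size of this redundancy for correlated channels. Our main result is a *square-root law*. Suppose that a fixed fraction of the within-class covariance comes from additive Gaussian noise. Then the label variance that a linear probe explains from $n$ examples on $d$ channels is explained, up to any fixed relative loss, by $O(\sqrt{nd})$ of those channels. No sparsity or spectral assumption is needed, and the constant is optimal for Gaussian classes. For two Gaussian classes with a shared covariance, the law also holds for classification error. It then extends to every distance-based classifier, up to a term that vanishes with $n$. We next ask what an oracle channel mask is worth on high-dimensional binary tasks with Gaussian class means. Under effective-rank conditions, a nearest-centroid classifier does better with 2% of the channels than with all of them. When tasks are isotropic in a feature space of rank $r\ll d$, oracle masks save at most a factor $(4+o(1))\log^2(d/r)$ in shots over the best learner without an oracle, for linear probes and error levels below 15%. Untrained random channels attain this factor.

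**Index Terms:** Few-shot learning, feature redundancy, linear probing, feature selection.

## 1 Introduction

A standard approach to few-shot learning freezes a pre-trained network and fits a simple classifier to its last layer. Luo et al. [1] found that the channels of this layer are often weighted badly for a new task. Zhang et al. [2] found that most of them can be removed altogether. In their 5-way 1-shot experiments, about 1% of 2048 channels perform comparably to the full representation, and about 5% perform clearly better. The retained channels are chosen by an oracle that knows the class statistics.

The theory of redundancy in [2] treats two independent Gaussian channels. It shows how one channel can be harmful. It does not say how many channels matter when there are thousands and they are strongly correlated, as real channels are. This leaves two questions.

> *How many channels are needed to carry everything that $n$ examples can reveal? How much can be gained by knowing which channels to keep?*

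One might expect $n$ examples to use only about $n$ channels. This is false, because a classifier can pool weak evidence from many of them. Pooling also accumulates noise, however, and we show that the two effects balance at $\sqrt{nd}$. Redundancy is then a necessary condition for few-shot success. If no set of about $\sqrt{nd}$ channels carries the task, a linear probe cannot learn it from $n$ examples, however the channels are rescaled.

Our contributions are as follows.

- **A square-root law.** We compare every linear head on all channels with a subset of channels sampled from the unlabeled covariance (Theorem 3.2). The bound is non-asymptotic and allows any correlations and any number of classes, provided the noise has a Gaussian component. For two Gaussian classes we extend it to error rates and to nonlinear distance-based classifiers (Theorem 3.3).
- **A guaranteed gain from masking.** For Gaussian class means and large effective ranks, oracle masks improve the nearest-centroid classifier by universal factors (Theorem 4.1). These factors are best possible over the covariances considered.
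- **The largest possible gain.** For isotropic binary Gaussian tasks we find the limiting optimal error over all covariances, oracle masks and linear heads, whenever that error is at most $\Phi(-1)$ (Theorem 4.2). At the same number of shots, every learner without an oracle is at chance (Proposition 5.1).

## 2 Preliminaries

**Tasks.** A task has $N\ge2$ equally likely classes, each a distribution on $\mathbb R^d$ with finite second moments. The support set $z_1,\dots,z_n$ contains $K$ independent examples per class, so $n=NK$. The query $(z,y)$ is drawn independently. Let $\Sigma$ be the average within-class covariance, let $C$ be the covariance of $z$, and let $r=\operatorname{rank}C\le d$. The matrix $C-\Sigma$ is positive semidefinite of rank at most $N-1$. When $N=2$, the labels are $\pm1$ and $\delta$ is half the difference of the class means.

A task is *Gaussian* if every class is Gaussian with covariance $\Sigma$. It is *$\eta$-smooth*, for $0<\eta\le1$, if in every class
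$$z=x+\xi,\qquad \xi\sim\mathcal N(0,\eta^2\Sigma)\ \text{ independent of }x .$$
The part $x$ may be discrete or heavy-tailed, and its shape may depend on the class. Gaussian tasks are 1-smooth.

**Classifiers.** Let $V=\operatorname{span}\{z_i-z_l\}$. A *linear head* is an affine classifier whose weight vectors lie in $V$. Examples are the nearest-centroid classifier (NCC) and every $\ell_2$-penalized linear probe with a free intercept.

A *metric classifier* uses only the support labels and the pairwise Euclidean distances among the support and the query. Examples are nearest neighbors and radial kernel machines. Both kinds of classifier may be tuned with full knowledge of the task.

**Masks.** A mask $w\in[0,\infty)^d$ multiplies channel $j$ by $\sqrt{w_j}$. An *oracle mask* may depend on the task in any way, but not on the sampled support or query.

**Performance.** Error means the probability of misclassifying the query, averaged over the support. For a nonconstant function $f$ of the label and a subspace $U$, the explained variance is
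$$R_f(U)=\max_{v\in U}\operatorname{Corr}^2\big(\langle v,z\rangle,f(y)\big).$$
For a set $S$ of channels, $R_f(S)$ refers to the corresponding coordinate subspace. When $N=2$ we take $f(y)=y$ and drop the subscript. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set
$$c(\gamma)=\frac{1+\sqrt{1+\gamma^2}}2=\max_{t\ge0}\frac{t(t+\gamma)}{1+t^2}\le1+\frac{\gamma^2}4 .\tag{1}$$

## 3 The Root of Redundancy: A Square-Root Law

### 3.1 A Motivating Observation

The weight vector $v$ of binary NCC is half the difference of the two centroids. Over a random support and query, the squared correlation of its centered score with the label is
$$R_{\rm NCC}=\frac{\|\delta\|^4}{\mathbb E[v^\top Cv]}.$$

**Proposition 3.1.** *For every binary task and every integer $k\ge1$, some set $S$ of at most $k$ channels satisfies*
$$R_{\rm NCC}\le c\big(\sqrt{nr}/k\big)\,R(S).$$

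The proof is in **Appendix A**. Using only $k$ channels adds noise governed by $\operatorname{tr}\Sigma/k$, while using only $n$ examples adds noise governed by $\operatorname{tr}\Sigma^2/n$. The inequality $(\operatorname{tr}\Sigma)^2\le r\operatorname{tr}\Sigma^2$ connects the two.

### 3.2 From NCC to Every Linear Head

A linear probe can cancel directions of large variance, so it can be far better than NCC. The same law nevertheless holds.

**Theorem 3.2 (Square-root law).** *Consider an $\eta$-smooth task and an integer $k\ge1$. There is a random set $S$ of at most $k+n+N+4$ channels, whose distribution depends on the task only through $C$, such that for every $f$,*
$$\mathbb E\,R_f(V)\ \le\ \frac12\left(1+\sqrt{1+\frac{nr}{\eta^2k^2}}\right)\mathbb E\,R_f(S).$$

The proof is in **Appendix B**. The left side describes the best linear head on all channels, with its coefficients chosen by an oracle. Taking $k=\lceil\sqrt{nr}/(2\eta\sqrt\epsilon)\rceil$ makes the factor at most $1+\epsilon$. For $n\le r$, the term $n+N+4$ does not change the order of the subset size.

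The subset is sampled without labels. Masking preserves $\eta$-smoothness and cannot increase $r$ or $R_f(S)$. The theorem therefore also holds after any oracle mask, with $S$ now depending on the mask.

### 3.3 From Explained Variance to Error

Let $\varepsilon_s$ be the smallest Bayes error attainable from at most $s$ channels.

**Theorem 3.3 (Square-root law for classification).** *Consider a binary Gaussian task with any covariance. Let $k\ge1$ be an integer and put $\gamma=\sqrt{nr}/k$. After any oracle mask, every linear head has error at least*
$$\varepsilon_{k+n+6}-\frac{\gamma^2}{12},$$
*and every metric classifier has error at least*
$$\varepsilon_{k+n+6}-\frac{\gamma^2}{12}-\frac{(1+\gamma)(2+\log n)}{\sqrt n}.$$

The proof is in **Appendix C**. For example, take any binary Gaussian task on 2048 channels. Some 208 of them have a Bayes error at most 0.9 percentage points above the error of every one-shot linear head on the full representation.

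### 3.4 Analysis of Sharpness

**Proposition 3.4.** *Fix $N=2$ and any $K\ge1$, and let $d\to\infty$.*

*(a) For all $x,\gamma>0$ there are Gaussian tasks with $\liminf\mathbb ER(V)\ge x^2/(1+x^2)$, on which $R(S)\to x/(x+\gamma)$ for all sets of size $|S|\sim\sqrt{nd}/\gamma$.*

*(b) For each $\eta\in(0,1]$ there are $\eta$-smooth tasks with $\liminf\mathbb ER(V)\ge1/6$, on which $R(S)\le\eta|S|/\sqrt d$ for every $S$.*

The proof is in **Appendix A**. By (1), part (a) shows that the factor in Theorem 3.2 cannot be improved at $\eta=1$, for any number of shots. Part (b) shows that the number of channels must grow like $1/\eta$. Thus the assumption-free law for NCC does not extend to all linear heads.

Dataset size enters through the fraction of channels that may be needed, which is of order $\sqrt{NK/d}$. The guaranteed redundancy weakens with both ways and shots. It ends when the support set is about as large as the representation is wide.

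## 4 A Deeper Dive: What an Oracle Mask Is Worth

Section 3 shows that few channels contain the usable information. We now ask whether discarding the others helps the few-shot classifier itself. Tasks in this section are Gaussian with random class means, and errors are also averaged over the task. Limits are taken along sequences of problems.

### 4.1 A Guaranteed Gain

Fix $N$. Draw the class means $\mu_1,\dots,\mu_N$ independently from $\mathcal N(0,2B)$, where $B$ has positive diagonal and correlation matrix $\rho$. Let $\bar\mu$ be their average. The standardized spread of channel $j$ is
$$T_j=\frac1{2B_{jj}}\sum_{y}(\mu_{y,j}-\bar\mu_j)^2\sim\chi^2_{N-1}.$$
For $N=2$ and $B\propto\Sigma$, ranking by $T_j$ is the oracle importance ranking of [1], [2].

Put $\nu=4K^2/(2K+1)$ and $q_j=(\Sigma^2)_{jj}/\|\Sigma\|_F^2$. We assume
$$\frac{K\|B\|_F^2}{(\operatorname{tr}B)^2}\to0,\qquad \frac{\|\Sigma\|_{\rm op}}{\|\Sigma\|_F}\to0,\qquad \sum_{j,l}q_jq_l\rho_{jl}^2\to0.\tag{2}$$
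The first condition says that the shots are few compared with the effective rank of $B$. The other two say that no single factor dominates. When $B\propto\Sigma$, the third follows from the second, because $(\Sigma^2)_{jj}\le\|\Sigma\|_{\rm op}\Sigma_{jj}$.

**Theorem 4.1 (Universal gain from masking).** *Assume (2) and $\sqrt\nu\operatorname{tr}B/\|\Sigma\|_F\to t\in(0,\infty)$. The error of NCC between two given classes tends to $\Phi(-t)$.*

*Let $F\ge0$ be a fixed measurable function of polynomial growth that is not almost everywhere zero. With the mask $w_j=F(T_j)$, this error is at most $\Phi(-G_Ft)+o(1)$, where*
$$G_F=\frac{\mathbb E[TF(T)]}{(N-1)\sqrt{\mathbb E[F(T)^2]}},\qquad T\sim\chi^2_{N-1}.$$
*The bound is attained when $\Sigma$ and $B$ are multiples of the identity.*

The proof is in **Appendix D**. The mask is worth at least as much as multiplying $\nu\approx2K$ by $G_F^2$. Table 1 gives the values for binary tasks.

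**Table 1.** Guaranteed gains for $N=2$. Percentages are expected fractions of channels kept.

| Mask | Top 2% | Top 5% | Top 14% | Soft, $w_j=T_j$ |
|---|---|---|---|---|
| $G_F^2$ | 1.04 | 1.56 | 2.05 | 3 |

For general $N$, the soft mask gives $G_F^2=(N+1)/(N-1)$. This gain shrinks with the number of ways but never vanishes, which is the trend reported in [2].

### 4.2 The Largest Possible Gain

Now take $N=2$, any $\Sigma$ of rank $r$, and
$$\delta\sim\mathcal N(0,\Delta^2\Sigma/r).\tag{3}$$
After whitening, the task points in a uniformly random direction and has length about $\Delta$. Put $L=\log(d/r)$.

**Theorem 4.2 (Optimal value of an oracle mask).** *Assume (3), $L\to\infty$, $\Delta\to\infty$, and*
$$2L\Delta^2\sqrt{n/r}\to x\in(0,\infty).$$

*(a) For all covariances, oracle masks and linear heads, the limit inferior of the error is at least $\Phi(-x)$ if $x\ge1$, and at least $\Phi\big(-\sqrt{x/(2-x)}\big)$ if $x<1$. If $n\to\infty$, the same holds for all metric classifiers.*

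*(b) Let $\Sigma=\Theta\Theta^\top$, where the $d$ rows of $\Theta$ are independent and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. Keep the $\lceil rL\rceil$ channels with the largest $|\delta_j|$. Then NCC has error*
$$\Phi\big(-x\sqrt{n/(n+1)}\big)+o(1).$$
*With the true midpoint in place of the estimated one, its error tends to $\Phi(-x)$. Without the mask, NCC needs $(4+o(1))L^2n$ examples to reach error $\Phi(-x)$.*

The proof is in **Appendix E**. For $x\ge1$ the two parts match. No covariance, soft mask or choice of linear head improves on hard selection among random channels.

The representation in (b) is untrained, and all its channels have the same variance. Even so, keeping a vanishing fraction of them takes NCC from chance to high accuracy when $x$ is large. A large oracle gain is therefore not, by itself, evidence that pre-training created channel bias or task-specific channels.

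## 5 Recovering the Gain from Few Samples

**Proposition 5.1.** *Assume (3), $r\to\infty$ and $\Delta\to\infty$. Among all learners that see the support, the query, $\Sigma$ and the true midpoint, the smallest error is*
$$\Phi\big(-\Delta^2\sqrt{n/r}\big)+o(1).$$

The proof is in **Appendix D**. In the regime of Theorem 4.2 this error tends to $1/2$, so no estimate of importance from the support features recovers any of the oracle's advantage.

For $x\ge1$, reaching error $\Phi(-x)$ takes about $x^2r/\Delta^4$ examples without an oracle. With the best covariance and oracle mask, a linear head takes about $x^2r/(4L^2\Delta^4)$.

This does not conflict with the practical gains of the soft mask in [2]. That method can correct unequal channel scales, which whitening already removes here. It also sees augmented images, which carry information beyond the support features.

## 6 Discussion and Related Work

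**Feature redundancy.** The oracle-selection phenomenon is due to [2]. Nanda et al. [3] observed that random subsets of neurons also transfer well. Sorscher et al. [4] and Luthra et al. [5] relate few-shot error to class geometry for a fixed representation. Our NCC expansion (9) is a calculation of that kind.

**Selection in high-dimensional classification.** Noise accumulation goes back at least to Trunk [6] and was quantified by Fan and Fan [7]. Sharp boundaries for sparse signals in independent noise were found by Donoho and Jin [8] and Ingster et al. [9]. The scaling $\|\delta\|^2\asymp\sqrt{d/n}$ in Proposition 3.4 is familiar from this literature. What is new, to our knowledge, is that this example is extremal among all covariances and all linear heads.

**Low-rank approximation.** For ridge regression, a number of well-sampled features near the effective dimension preserves the usual guarantees [10], [11]. Those guarantees do not cover everything a classifier can learn, since classification can succeed where ridge regression fails [12].

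We borrow Maurey's sampling argument [13], volume sampling [14], and the expected projection under determinantal sampling [15]. Dereziński et al. [16] approximate the expected projection of a centered random sketch when the stable rank is large. Lemma B.3 gives a one-sided bound of similar form, for any spectrum and with arbitrary non-Gaussian parts. The entropy step in Appendix E follows the treatment of selection bias by Russo and Zou [17].

**Limitations.** The square-root law says that a small subset contains the usable information. It does not say that the subset, or the best classifier on it, can be found from the same $n$ examples. The results of Section 4 are asymptotic and assume Gaussian class means. We do not know the optimal error in Theorem 4.2 for $x<1$. Fine-tuning the backbone is not covered.

## 7 Conclusion

When feature noise has a fixed Gaussian component, a linear probe succeeds with $n$ examples only if $O(\sqrt{nd})$ channels already carry the task. For high-dimensional Gaussian tasks, oracle masking brings a universal gain. On isotropic tasks its largest value is reached by random features. In these models, "less is more" follows from the geometry of learning with few examples, and the laws above give baselines against which effects of pre-training can be measured.

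## Appendix A: Proofs of Propositions 3.1 and 3.4

**Proof of Proposition 3.1.** Assume $\delta\ne0$. Put $a=\delta^\top C\delta$ and $b=\operatorname{tr}(C\Sigma)/n$. The vector $v$ has mean $\delta$ and covariance $\Sigma/n$, so $\mathbb E[v^\top Cv]=a+b$. Since $C=\Sigma+\delta\delta^\top$,
$$\|\delta\|^4\le a,\qquad \operatorname{tr}C\le\|\delta\|^2+\sqrt{r\operatorname{tr}\Sigma^2}\le\|\delta\|^2+\sqrt{nrb}.$$

Draw $k$ channels independently with probabilities $p_j=\delta_j^2/\|\delta\|^2$. Let $v'$ be the average of the corresponding coordinate vectors, the $j$th being scaled by $\delta_j/p_j$. Then $\langle v',\delta\rangle=\|\delta\|^2$ always. With $\gamma=\sqrt{nr}/k$,
$$\mathbb E[v'^\top Cv']\le\Big(1-\frac1k\Big)a+\frac{\|\delta\|^2\operatorname{tr}C}k\le a+\gamma\sqrt{ab}\le c(\gamma)(a+b).$$
Some realization satisfies this bound, and its support is the required set. ∎

**Proof of Proposition 3.4.** In both parts $\Sigma=I$ and $\delta$ has equal entries. Hence $R(S)=\|\delta_S\|^2/(1+\|\delta_S\|^2)$, where $\|\delta_S\|^2=|S|\,\|\delta\|^2/d$. Let $g,g'$ denote independent standard Gaussian vectors.

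(a) Take Gaussian classes with $\|\delta\|^2=x\sqrt{d/n}$. The formula above gives the limit of $R(S)$. The NCC vector $v=\delta+g/\sqrt n$ lies in $V$, and $\langle v,\delta\rangle/\|v\|\to x$ in probability. Its squared correlation with the label therefore tends to $x^2/(1+x^2)$.

(b) Take $\|\delta\|^2=\eta\sqrt d$ and $z=y\delta+\eta g+bg'$. Here $b$ is independent and equals $0$ or $\sqrt{2(1-\eta^2)}$ with equal probability. With probability at least $1/4$, both classes supply an example with $b=0$. Half their difference has the form $v=\delta+\eta g/\sqrt2$. Then $\langle v,\delta\rangle/\|v\|\to\sqrt2$, so the squared correlation tends to $2/3$. ∎

## Appendix B: Proof of Theorem 3.2

Translate the features so that $\mathbb Ez=0$. Let $u\in\operatorname{range}C$ solve
$$C^{1/2}u=\operatorname{Cov}(z,f)/\sqrt{\operatorname{Var}f}.$$
Then $\|u\|\le1$ and $R_f(U)=\|P_Uu\|^2$, where $P_U$ is the orthogonal projection onto $C^{1/2}U$.

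Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $C$. For $\kappa>0$ put
$$A=C(C+\kappa I)^{-1},\qquad a_l=\frac{\sigma_l}{\sigma_l+\kappa}.$$

**Lemma B.1 (Sampling channels).** *Let $C_S$ denote a principal submatrix.*

*(i) If $\Pr(S)\propto\kappa^{-|S|}\det C_S$, then $\mathbb EP_S=A$.*

*(ii) Suppose $2\le s<r$ and $\operatorname{tr}A\le s-1$. If $\Pr(S)\propto\det C_S$ over sets of size $s$, then $\mathbb EP_S\succeq A$.*

*Proof.* Let $e_s$ be the $s$th elementary symmetric polynomial of the eigenvalues, and let $e_s^{(l)}$ omit $\sigma_l$. Differentiate the sum of the principal $s\times s$ minors of $C^{1/2}(I+tuu^\top)C^{1/2}$ at $t=0$. Computing in the channel basis and in the eigenbasis gives
$$\sum_{|S|=s}\det(C_S)\,u^\top P_Su=\sum_l\sigma_le^{(l)}_{s-1}u_l^2,$$
where the $u_l$ are coordinates in the eigenbasis. Summing over $s$ with weights $\kappa^{-s}$ proves (i).

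In (ii), the eigenvalues of $\mathbb EP_S$ are therefore
$$\pi_l^{s}=\frac{\sigma_l}{\sigma_l+e_s^{(l)}/e_{s-1}^{(l)}},$$
and they sum to $s$. Put $\kappa_s=e_s/e_{s-1}$. The identity $e_s=e_s^{(l)}+\sigma_le_{s-1}^{(l)}$ and Newton's inequality give
$$\frac{e_s^{(l)}}{e_{s-1}^{(l)}}\le\kappa_s\le\frac{e_{s-1}^{(l)}}{e_{s-2}^{(l)}},\qquad\text{so}\qquad \pi_l^{s-1}\le\frac{\sigma_l}{\sigma_l+\kappa_s}\le\pi_l^s .$$
Summing the left inequality gives $\sum_l\sigma_l/(\sigma_l+\kappa_s)\ge s-1\ge\operatorname{tr}A$. Hence $\kappa_s\le\kappa$, and the right inequality gives $\pi_l^s\ge a_l$. ∎

**Lemma B.2 (Gaussian norms).** *Let $X$ be the squared norm of a Gaussian vector with any mean and with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For every real $\zeta$,*
$$\mathbb E\frac1X\le\frac1{\sum_{l\ge3}\lambda_l},\qquad \operatorname{TV}(X,X+\zeta)\le\frac{|\zeta|}{2\sqrt{\sum_{l\ge4}\lambda_l^2}}.$$

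*Proof.* A noncentral $\chi_1^2$ variable is distributed as a central one plus an independent nonnegative variable. It therefore suffices to treat $X=\sum_l\lambda_lg_l^2$.

For $\epsilon>0$, Gaussian integration by parts gives
$$\mathbb E\frac{g_l^2}{X+\epsilon}=\mathbb E\frac1{X+\epsilon}-2\,\mathbb E\frac{\lambda_lg_l^2}{(X+\epsilon)^2}.$$
Multiply by $\min(\lambda_l,\lambda_2)$ and sum over $l$. The left side is at most 1. The right side is at least $\big(\sum_{l\ge3}\lambda_l\big)\mathbb E(X+\epsilon)^{-1}$. Letting $\epsilon\to0$ proves the first bound.

Put $\Lambda=\sum_{l\ge4}\lambda_l^2$. Each residue class of indices modulo 4 has $\sum\lambda_l^2\ge\Lambda/4$. Hence
$$|\mathbb Ee^{itX}|=\prod_l(1+4\lambda_l^2t^2)^{-1/4}\le(1+\Lambda t^2)^{-1},$$
and the density of $X$ is at most $1/(2\sqrt\Lambda)$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [18]. Shifting a unimodal density by $\zeta$ changes it in total variation by at most $|\zeta|$ times its maximum. ∎

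The main step finds a vector close to $u$ that the support cannot see. Fix $\gamma>0$, put $j_0=n+N+3$, and suppose that $r>j_0+n/\gamma^2$. There is then a $\kappa>0$ with
$$\sum_{l>j_0}a_l^2=\frac n{\gamma^2}.\tag{4}$$
For this $\kappa$, Cauchy–Schwarz gives
$$\operatorname{tr}A\le j_0+\frac{\sqrt{nr}}\gamma,\qquad \operatorname{tr}A^2\le j_0+\frac n{\gamma^2}.\tag{5}$$
Put $m=\gamma^2/(\eta\kappa)^2$ and $Q=mC^2(I+mC^2)^{-1}$.

**Lemma B.3 (An invisible direction).** *For an $\eta$-smooth task satisfying (4), there is a vector $h\in\operatorname{range}C$, depending on the support, such that $\langle z_i,C^{1/2}h\rangle=0$ for all $i$ and*
$$\mathbb E\|u-h\|^2\le u^\top Qu,\qquad \mathbb E\|Ch\|\le\frac{1+\gamma/\eta}{2\sqrt m}.$$

*Proof.* Work in $\operatorname{range}C$. Let $Z$ have rows $(C^{1/2}z_i)^\top$, so that $\mathbb EZ^\top Z=nC^2$. Put
$$h_0=(I+mC^2)^{-1}u,\qquad b=Zh_0.$$
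Then $\mathbb E\|b\|^2=n\|Ch_0\|^2$. We will cancel $b$ using the subspace
$$E=\{e:\ (C-\Sigma)C^{1/2}e=0,\ \ \langle e,C^2h_0\rangle=0\},$$
which has codimension at most $N$.

Write $z_i=x_i+\xi_i$. For $e\in E$ and any $h'$,
$$\operatorname{Cov}\big(\langle\xi_i,C^{1/2}e\rangle,\langle\xi_i,C^{1/2}h'\rangle\big)=\eta^2e^\top C^2h'.$$
This vanishes for $h'=h_0$. Condition on all the $x_i$ and on $b$. The rows of $Z$, restricted to $E$, are then independent Gaussian linear forms. Their means are arbitrary, and their common variance form is $\eta^2\|Ce\|^2$. An orthogonal change of rows preserves this description, so we may assume $b=(\|b\|,0,\dots,0)$.

Give $E$ the Euclidean norm
$$\|e\|_*^2=\|e\|^2+\|Ce\|^2/\kappa^2,$$
and identify the rows with vectors in this space. We have $\sigma_l^2/(1+\sigma_l^2/\kappa^2)\ge\kappa^2a_l^2$. By the min–max principle, the $l$th covariance eigenvalue of a row is therefore at least $\eta^2\kappa^2a_{l+N}^2$.

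Let $X$ be the squared distance from the first row to the span of the other $n-1$ rows. Given those rows, $X$ is the squared norm of a Gaussian vector whose $l$th covariance eigenvalue is at least $\eta^2\kappa^2a^2_{l+N+n-1}$. By Lemma B.2 and (4), the conditional mean of $1/X$ is at most
$$\frac{\gamma^2}{\eta^2\kappa^2n}=\frac mn.$$
In particular $X>0$ almost surely. The solution $e\in E$ of $Ze=b$ with least $\|\cdot\|_*$-norm has $\|e\|_*^2=\|b\|^2/X$. Hence
$$\mathbb E\|e\|_*^2\le m\|Ch_0\|^2=u^\top Q(I-Q)u\le\tfrac14.$$

Set $h=h_0-e$, so that $Zh=0$. The vector $u-h_0=Qu=mC^2h_0$ is orthogonal to $e$. Therefore
$$\mathbb E\|u-h\|^2\le u^\top Q^2u+u^\top Q(I-Q)u=u^\top Qu.$$
Finally, $\|Ch_0\|\le1/(2\sqrt m)$ and $\mathbb E\|Ce\|\le\kappa/2=\gamma/(2\eta\sqrt m)$. ∎

**Proof of Theorem 3.2.** Put $s=k+j_0+1$ and $\gamma=\sqrt{nr}/k$. If $r\le s$, take $r$ channels whose columns span the range of $C^{1/2}$. They explain everything that the full representation explains.

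Otherwise $r-j_0>k>k^2/r=n/\gamma^2$, so (4) has a solution. By (5), $\operatorname{tr}A\le s-1$. Sample $S$ as in Lemma B.1(ii).

With $t_l=\sqrt m\,\sigma_l$, the eigenvalues of $Q$ and $A$ are $t_l^2/(1+t_l^2)$ and $t_l/(t_l+\gamma/\eta)$. Thus (1) gives $Q\preceq c(\gamma/\eta)A$. Since $P_Vh=0$,
$$\mathbb ER_f(V)\le\mathbb E\|u-h\|^2\le u^\top Qu\le c(\gamma/\eta)\,u^\top Au\le c(\gamma/\eta)\,\mathbb ER_f(S).\tag{6}$$
∎

## Appendix C: Proof of Theorem 3.3

Replace the task by its masked version. This can only lower the rank and raise $\varepsilon_s$, so it suffices to prove the theorem without a mask.

Define $\psi(R)=\Phi\big(-\sqrt{R/(1-R)}\big)$ for $0\le R<1$, and $\psi(R)=0$ for $R\ge1$. The best error with weights in $U$ is $\psi(R(U))$, and the Bayes error on $S$ is $\psi(R(S))$. Writing $R=t^2/(1+t^2)$, we find
$$-\psi'(R)=\frac{\varphi(t)(1+t^2)^2}{2t},\qquad \frac d{dt}\log(-\psi')=-\frac{(t^2-1)^2}{t(1+t^2)}.$$
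So $\psi$ is convex and nonincreasing. Also, $R|\psi'(R)|=\varphi(t)t(1+t^2)/2$ is largest at $t^2=1+\sqrt2$, where it is below $1/3$. Hence
$$\psi(c(\gamma)R)\ge\psi(R)-\tfrac13\log c(\gamma)\ge\psi(R)-\gamma^2/12.\tag{7}$$

If $r\le k+n+6$, then $\varepsilon_{k+n+6}$ is the Bayes error on all channels and there is nothing to prove. Otherwise (4) holds. We show that, whenever (4) holds,
$$\operatorname{err}_{\rm linear}\ge\psi(u^\top Qu),\qquad \operatorname{err}_{\rm metric}\ge\psi(u^\top Qu)-\frac{(1+\gamma)(2+\log n)}{\sqrt n}.\tag{8}$$
Together with (6) and (7), this proves the theorem. The first inequality in (8) follows from (6) and Jensen's inequality.

For the second, condition on the support. A metric classifier sees the query only through $(\langle z_i,z\rangle)_{i\le n}$ and $\|z\|^2$. Take $h$ from Lemma B.3, and put $p=C^{1/2}h$ and $\widehat R=\|u-h\|^2$. Suppose first that $\widehat R<1$ and $\widehat R/(1-\widehat R)\le\log n$.

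**A harder task with the same inner products.** We have $C=\delta\delta^\top+\Sigma$ and $\delta-p=C^{1/2}(u-h)$. We can therefore write
$$\delta-p=\lambda\delta+\Sigma^{1/2}v,\qquad \lambda^2+\|v\|^2=\widehat R.$$
Let $\tau=1/(1-\lambda)$ and $\delta'=\delta-\tau p=\tau\Sigma^{1/2}v$. Then
$$\tau^2\|v\|^2=\frac{\widehat R-\lambda^2}{(1-\lambda)^2}\le\frac{\widehat R}{1-\widehat R},\qquad 0<\tau\le\frac2{1-\widehat R}\le2(1+\log n).$$

Write the query as $z=y\delta+\xi$, and put $z'=y\delta'+\xi$. Every rule based on $z'$ has error at least $\psi(\widehat R)$. The vectors $z$ and $z'$ have the same inner products with the support, and
$$\|z\|^2=\|z'\|^2+\big(\|\delta\|^2-\|\delta'\|^2\big)+2y\tau\langle p,\xi\rangle.$$
The middle term is a constant that does not depend on $y$.

**The last term is nearly invisible.** Condition further on $y$, on all $\langle z_i,\xi\rangle$, and on $\langle p,\xi\rangle$. Now $z'$ is Gaussian, and its covariance is $C$ minus a positive semidefinite matrix of rank at most $n+2$. Its eigenvalues therefore satisfy
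$$\sum_{l\ge4}\lambda_l^2\ge\sum_{l>n+5}\sigma_l^2\ge\kappa^2\sum_{l>j_0}a_l^2=\frac nm.$$
Also $\mathbb E|\langle p,\xi\rangle|\le\|Ch\|$. By Lemma B.2, deleting the last term changes the law of the observations by at most $\tau\|Ch\|\sqrt{m/n}$ in total variation.

For the remaining values of $\widehat R$, we have $\psi(\widehat R)\le n^{-1/2}$. In all cases, the error given the support is thus at least
$$\psi(\widehat R)-n^{-1/2}-2(1+\log n)\|Ch\|\sqrt{m/n}.$$
Averaging over the support, Lemma B.3 and Jensen's inequality give (8). ∎

## Appendix D: Proofs of Theorem 4.1 and Proposition 5.1

**The NCC score.** Consider two Gaussian classes and a mask $W=\operatorname{diag}(w)$. Put
$$I_1=\delta^\top W\delta,\qquad I_2=\delta^\top W\Sigma W\delta,\qquad M=\Sigma^{1/2}W\Sigma^{1/2}.$$
NCC is correct when
$$\Big(\delta+\frac{\Sigma^{1/2}g}{\sqrt{2K}}\Big)^{\!\top}W\Big(\delta+\sqrt{1+\tfrac1{2K}}\;\Sigma^{1/2}g'\Big)>0,$$
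where $g,g'$ are independent standard Gaussian vectors. Given $g$, the term $g^\top Mg'$ is normal with standard deviation $\|Mg\|$. By Gaussian concentration, $\|Mg\|=\|M\|_F+O_P(\|M\|_{\rm op})$. The score is therefore
$$I_1+O_P(\sqrt{I_2})+\frac{\|M\|_F+O_P(\|M\|_{\rm op})}{\sqrt\nu}\,G,\qquad G\sim\mathcal N(0,1).\tag{9}$$
With the true midpoint, the same holds with $2K$ in place of $\nu$.

**Proof of Theorem 4.1.** Taking orthonormal contrasts of the class means, write $T_j=\|g_j\|^2$ and $\delta_j=\sqrt{B_{jj}}\,g_{j,1}$. The $g_j\in\mathbb R^{N-1}$ are standard Gaussian vectors with cross-covariances $\rho_{jl}I$. The Hermite expansion gives
$$|\operatorname{Cov}(H(g_j),H(g_l))|\le|\rho_{jl}|\operatorname{Var}H$$
for every square-integrable $H$. If $H$ is even, $|\rho_{jl}|$ can be replaced by $\rho_{jl}^2$.

First, $I_1=\sum_jB_{jj}g_{j,1}^2F(T_j)$ has variance $O(\|B\|_F^2)$. Hence
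$$I_1=\Big(\frac{\mathbb E[TF(T)]}{N-1}+o_P(1)\Big)\operatorname{tr}B.$$
Next, the function $g_{j,1}F(T_j)$ has mean zero, so
$$\mathbb EI_2=O\Big(\sum_{j,l}|\Sigma_{jl}B_{jl}|\Big)=O(\|\Sigma\|_F\|B\|_F)=o\big((\operatorname{tr}B)^2\big).$$
Here we used $\|\Sigma\|_F=O(\sqrt K\operatorname{tr}B)$ and the first condition in (2). The third condition in (2) gives
$$\|M\|_F^2=\sum_{j,l}w_jw_l\Sigma_{jl}^2\le\|\Sigma\|_F^2\sum_jq_jw_j^2=\big(\mathbb E[F(T)^2]+o_P(1)\big)\|\Sigma\|_F^2.\tag{10}$$

Finally, for $b>0$ we have $M\preceq b\Sigma+M'$, where $M'$ is built from the weights $(w_j-b)_+$. As in (10),
$$\mathbb E\|M'\|_F^2\le\mathbb E[(F(T)-b)_+^2]\,\|\Sigma\|_F^2.$$
Taking $b$ large shows that $\|M\|_{\rm op}=o_P(\|\Sigma\|_F)$.

Substituting these four estimates into (9) proves the upper bound. The inequality in (10) is an equality when $F\equiv1$ or when $\Sigma$ is diagonal. This gives the two exact limits. ∎

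**Proof of Proposition 5.1.** Center and whiten the features. The class means become $\pm v$, with $v\sim\mathcal N(0,\Delta^2I_r/r)$. The signed support mean $X=v+g/\sqrt n$ and the query $Y=yv+g'$ are sufficient.

Given $y$, the pair $(X,Y)$ is centered Gaussian. Its diagonal covariance blocks are fixed multiples of $I$, and its cross-covariance is $y\Delta^2I/r$. The Bayes rule is therefore $\operatorname{sign}\langle X,Y\rangle$. Apply (9) with the true midpoint, $M=I_r$, and $I_1=I_2=\|v\|^2=(1+o_P(1))\Delta^2$. ∎

## Appendix E: Proof of Theorem 4.2

The assumptions imply $n=o(r)$ and $L=o(\sqrt r)$.

### E.1 The Lower Bound

Let $x_0=\max(x,1)$, and define
$$\alpha=\frac{x_0^2(x_0^2-1)}{(1+x_0^2)^2}\ge0,\qquad \beta=\frac{2x_0}{(1+x_0^2)^2}.$$
The identity
$$(\alpha+\beta t)(1+t^2)-t^2=(t-x_0)^2(\beta t+\alpha/x_0^2)$$
shows that $t^2/(1+t^2)\le\alpha+\beta t$ for $t\ge0$. Fix $\gamma\ge4/\beta^2$. Considering $t\le\sqrt\gamma$ and $t>\sqrt\gamma$ separately gives
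$$\frac{t^2}{1+t^2}\le\alpha+\beta(\gamma+\sqrt\gamma)\frac t{t+\gamma}.\tag{11}$$

**Reduction to $A$.** Fix the task and the mask. From now on $C$ and $u$ refer to the masked task, whose rank is at most $r$.

If this rank exceeds $n+5+n/\gamma^2$, choose $\kappa$ by (4) and put $\bar R=u^\top Qu$. Otherwise, choose $\kappa$ so small that every nonzero $a_l$ is at least $1/2$, and put $\bar R=\|u\|^2$.

In both cases (8) holds with $\bar R$ in place of $u^\top Qu$. In the second case this is because $\psi(\bar R)$ is the Bayes error. In both cases we also have, once $n\le r$,
$$\bar R\le\alpha+\beta(\gamma+\sqrt\gamma)\,u^\top Au,\qquad \operatorname{tr}A\le n+5+\frac{\sqrt{nr}}\gamma,\qquad \operatorname{tr}A^2\le5n.\tag{12}$$
In the first case these follow from (5) and (11). In the second they follow from the rank bound and $\beta\gamma\ge2$.

**An entropy bound for $u^\top Au$.** Write $\delta=(\Delta/\sqrt r)\Sigma^{1/2}g$, using the original covariance $\Sigma$. Let $X_S$ be the squared norm of the projection of $g$ onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Then $X_S$ is chi-squared with at most $|S|$ degrees of freedom. For every mask, $R(S)\le\Delta^2X_S/r$.

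Sample $S$ as in Lemma B.1(i). Then
$$u^\top Au=\mathbb E_SR(S)\le\frac{\Delta^2}r\,\mathbb E_SX_S.$$
Under this distribution, $\Pr(J\subseteq S)=\det A_J$ for every set $J$ [19, Theorem 2.2]. Channel $j$ is thus included with probability $\ell_j=A_{jj}$. Hadamard's inequality gives $\Pr(S)\le\prod_{j\in S}\ell_j$.

Let $q=\sqrt{nr}/d$ and fix $\lambda\in(0,1/2)$. Jensen's inequality, applied to $\log\big(q^{|S|}e^{\lambda X_S}/\Pr(S)\big)$, yields
$$\lambda\,\mathbb E_SX_S\le\sum_j\ell_j\log\frac{\ell_j}q+\log\sum_Sq^{|S|}e^{\lambda X_S}.\tag{13}$$
We have $\log(\ell/q)=L+\log(\ell\sqrt{r/n})\le L+\ell\sqrt{r/n}$, and $\sum_j\ell_j^2\le\operatorname{tr}A^2$. By (12), the first term on the right of (13) is at most
$$L\big(n+5+\sqrt{nr}/\gamma\big)+5\sqrt{nr}.$$
The second term does not depend on the mask. By Jensen's inequality, its mean over the task is at most
$$d\log\Big(1+\frac q{\sqrt{1-2\lambda}}\Big)\le\sqrt{\frac{nr}{1-2\lambda}}.$$
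Uniformly over oracle masks, we conclude that
$$\mathbb E[u^\top Au]\le\frac{L\Delta^2\sqrt{n/r}}\lambda\Big(\frac1\gamma+o(1)\Big)\longrightarrow\frac x{2\lambda\gamma}.$$

**Conclusion.** Insert this bound into (12), and average (8) over the task using the convexity of $\psi$. For fixed $\gamma$, the extra term for metric classifiers vanishes when $n\to\infty$. Now let $\lambda\uparrow1/2$ and $\gamma\to\infty$. The limit inferior of the error is at least $\psi(\alpha+\beta x)$.

For $x\ge1$ we have $\alpha+\beta x=x^2/(1+x^2)$. For $x<1$ we have $\alpha+\beta x=x/2$. This proves (a). ∎

### E.2 Random Channels

Write $\delta=\Theta v$ with $v\sim\mathcal N(0,\Delta^2I_r/r)$. Put $\hat v=v/\|v\|$ and $g_j=\langle\theta_j,\hat v\rangle$, where $\theta_j$ is row $j$ of $\Theta$. Let $S$ contain the $k=\lceil rL\rceil$ channels with the largest $|g_j|$, and let $\tau=k^{-1}\sum_{j\in S}g_j^2$.

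We first show that $\tau=(2+o_P(1))L$. The density of $g_j$ is proportional to $(1-t^2/r)^{(r-3)/2}$. It equals $(1+o(1))\varphi(t)$ uniformly for $t^2=O(L)$. For fixed $\epsilon\in(0,1)$, the number of channels with $g_j^2\ge2(1-\epsilon)L$ is therefore binomial with mean eventually at least $re^{\epsilon L/2}\gg k$. This gives the lower bound.

For $0<\lambda<1/2$, comparison with Gaussian moments gives $\mathbb Ee^{\lambda g_j^2}\le(1-2\lambda)^{-1/2}$. Hence
$$e^{\lambda\tau}\le\frac1k\sum_{j\le d}e^{\lambda g_j^2}=O_P(d/k),$$
which gives the upper bound.

Scaling a mask does not change NCC, so take $w=\mathbf 1_S/k$. In (9) we may then use
$$M=\frac1k\sum_{j\in S}\theta_j\theta_j^\top,\qquad I_1=\tau\|v\|^2,\qquad I_2=\|Mv\|^2,$$
since this $M$ has the same nonzero eigenvalues as $\Sigma^{1/2}W\Sigma^{1/2}$.

Condition on $v$ and on all the $g_j$. The components of the $\theta_j$ orthogonal to $v$ are independent and spherically symmetric. The conditional mean of $M$ is
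$$M_0=\tau\hat v\hat v^\top+\frac{r-\tau}{r-1}(I-\hat v\hat v^\top).$$
Summing conditional variances gives
$$\mathbb E\|M-M_0\|_F^2\le\frac{r^2}k=o(r),\qquad \mathbb E\|(M-M_0)\hat v\|^2\le\frac{\tau r}k.$$
Since $\tau=o_P(\sqrt r)$, it follows that
$$\|M\|_F=(1+o_P(1))\sqrt r,\qquad \|M\|_{\rm op}=o_P(\sqrt r),\qquad I_2=O_P(\tau^2\Delta^2)=o_P(I_1^2).$$
By (9), the error is $\Phi(-2L\Delta^2\sqrt{\nu/r})+o(1)$, where $\nu=n^2/(n+1)$. With the true midpoint, $\nu$ is replaced by $n$.

Without a mask, the same calculation applies with $k=d$ and $\tau=1+o_P(1)$, for any number $n'\to\infty$ of examples. The error is then $\Phi(-\Delta^2\sqrt{n'/r})+o(1)$. It tends to $\Phi(-x)$ exactly when $n'\sim4L^2n$. This proves (b). ∎
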